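\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CX}{C_{\mathrm{XSTPIR}}}
\newcommand{\CT}{C_{\mathrm{TPIR}}}

\title{A Short Proof of the Asymptotic Capacity of\\
$X$-Secure $T$-Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $X$-secure $T$-private information retrieval (XSTPIR), a user fetches one of
$K$ messages from $N$ servers. No $X$ servers may learn anything about the data,
and no $T$ servers may learn anything about the request. Jia, Sun and Jafar
showed that, when storage and upload are unconstrained, the capacity tends to
$\max\{0,1-(X+T)/N\}$ as $K\to\infty$. We give a short, self-contained proof of
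their theorem for all $X<N$ and $T\le N$. The converse is one entropy bound,
obtained by retrieving all $K$ messages without changing the queries to $T$ of
the servers. The scheme needs only additive secret sharing and a Vandermonde
matrix, and it has no interference to align. It uses more storage and upload
than the original scheme in general. In the same model, the two arguments also
determine the asymptotic capacity under arbitrary security and collusion
patterns.
\end{abstract}

\section{Introduction}

Data held by untrusted servers calls for two kinds of protection, one for its
contents and one for the interests of its readers. XSTPIR asks for both. It
extends private information retrieval (PIR) \cite{CKGS} by requiring that the
storage of any $X$ of the $N$ servers be independent of the $K$ messages, and
that the queries to any $T$ servers be independent of the desired index. Its
capacity is the supremum of the number of desired symbols obtained per
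downloaded symbol.

Without the security requirement, Sun and Jafar \cite{SJ17,SJ18} found the
capacity to be
\begin{equation}\label{eq:tpir}
\CT(N,K,T)=\left(1+\rho+\dots+\rho^{K-1}\right)^{-1},
\qquad \rho=\min\{T/N,1\}.
\end{equation}
With it, and with no limit on storage or upload, Jia, Sun and Jafar
\cite[Theorem~3]{JSJ} proved that
\begin{equation}\label{eq:intro}
\lim_{K\to\infty}\CX(N,K,X,T)=\max\left\{0,\,1-\frac{X+T}{N}\right\}.
\end{equation}
Their scheme introduced cross subspace alignment. Their converse takes four
lemmas, Han's inequality and a recursion over the messages.

Both halves have since been revisited. Makkonen, Karpuk and Hollanti
\cite{MKH1,MKH2} recast the scheme in terms of secret sharing and interpolation
polynomials. Fosli, Ishai, Kolobov and Wootters \cite{FIKW} constructed
homomorphic secret sharing schemes of rate $1-dT/N$ for polynomials of degree
$d$, by combining replicated shares with a decoder taken from a maximum distance
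separable (MDS) code; see also \cite{BW}. For $d=2$ this gives the rate in
\eqref{eq:intro} when $X=T$, and the method adapts to $X\ne T$. It is the
closest precedent for our scheme. On the converse side, Jia and Jafar
\cite[Theorem~2]{JJ} showed, in a more general storage model, that as
$K\to\infty$ every $N-X-T$ servers must together send a full message's worth of
symbols. Our Lemma~\ref{lem:cut} is a finite-$K$ form of that constraint.

The contribution of this paper is a simpler proof of \eqref{eq:intro}, based on
two ideas.
\begin{itemize}
\item \emph{Converse.} Privacy allows $K$ retrievals, one per message, to share
their queries to $T$ servers. Those servers answer only once, yet the whole
database is recovered. Counting the symbols sent gives the bound.
\item \emph{Achievability.} Split the request into additive shares. Pair each
share with its own random encoding of the \emph{entire} database, held by the
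servers that see that share. If all the encodings have the same linear decoder,
then that decoder also works on the sum of the responses.
\end{itemize}
The ingredients are classical. Additive sharing of a unit vector is from Chor et
al.\ \cite{CKGS}, and our converse extends their argument that a single server
must send the whole database. Withholding one share from each coalition is the
replicated sharing of Ito, Saito and Nishizeki \cite{ISN}, which was used for PIR
in \cite{BIK}. Storing a random solution of a linear system is the coset coding
of Ozarow and Wyner \cite{OW}. Section~\ref{sec:obs} compares the proof with the
earlier ones. The proof itself, in Sections~\ref{sec:converse}
and~\ref{sec:main}, uses none of the results above.

\emph{Notation:} We write $[1:N]=\{1,\dots,N\}$ and
$S_{\cX}=(S_n)_{n\in\cX}$, and similarly for queries and answers. The $k$th unit
column vector of $\F_q^K$ is $e_k$. Random variables are discrete, and entropies
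are in $q$-ary units.

\section{XSTPIR: Problem Statement}\label{sec:model}

We use the model of \cite{JSJ}, with $0\le X<N$ and $0\le T\le N$. The messages
$W_1,\dots,W_K$ are the columns of a uniformly random matrix
$W\in\F_q^{L\times K}$. A scheme may choose $L$ and $q$. Server $n$ stores $S_n$,
whose size is not restricted, and $S_{[1:N]}$ determines $W$.

The user draws $\theta$ uniformly from $[1:K]$ and sends a query
$Q_n^{[\theta]}$ to each server $n$. The index and the queries are jointly
independent of $(W,S_{[1:N]})$. Server $n$ returns an answer $A_n^{[\theta]}$,
which is a function of its query and $S_n$. The superscript $[k]$ refers to a
retrieval with $\theta=k$. There are three requirements.
\begin{itemize}
\item{}[$X$-Security] If $|\cX|\le X$, then $S_{\cX}$ is independent of $W$.
\item{}[$T$-Privacy] If $|\cT|\le T$, then the distribution of $Q_{\cT}^{[k]}$
is the same for all $k$.
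\item{}[Correctness] For each $k$, the pair
$(Q_{[1:N]}^{[k]},A_{[1:N]}^{[k]})$ determines $W_k$.
\end{itemize}
Because the storage is independent of the index and the queries, the second
requirement is equivalent to $I(Q_{\cT}^{[\theta]},S_{\cT};\theta)=0$, which is
the form used in \cite{JSJ}.

Let $D_n$ be the expected number of $q$-ary symbols downloaded from server $n$,
and let $D=\sum_n D_n$. The length of an answer is set by the query, so
\begin{equation}\label{eq:download}
\frac1K\sum_{k=1}^K H\big(A_n^{[k]}\mid Q_n^{[k]}\big)\le D_n .
\end{equation}
This is the only property of $D_n$ that the converse uses. The rate of a scheme
is $L/D$, and $\CX(N,K,X,T)$ is the supremum of the rates of all schemes. Some
scheme always exists: share $W$ additively among the $N$ servers and download
everything.

\section{Capacity of XSTPIR: Results and Observations}

\subsection{Results}

We begin with an upper bound that holds for every number of messages.

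\begin{theorem}\label{thm:converse}
Let $t=\min\{T,N-X\}$. For every $K\ge1$,
\begin{equation}
\CX(N,K,X,T)\le\frac{N-X-t}{N}+\frac{t}{NK}.
\end{equation}
\end{theorem}

Section~\ref{sec:converse} contains the proof. The second term vanishes as $K$
grows, and the first term is achievable. This gives the main theorem of
\cite{JSJ}.

\begin{theorem}[Jia, Sun and Jafar]\label{thm:main}
For all $0\le X<N$ and $0\le T\le N$,
\begin{equation}\label{eq:main}
\lim_{K\to\infty}\CX(N,K,X,T)
=\lim_{K\to\infty}\frac{N-X}{N}\,\CT(N-X,K,T)
=\begin{cases}
1-\dfrac{X+T}{N}, & N>X+T,\\[1ex]
0, & N\le X+T.
\end{cases}
\end{equation}
If $N>X+T$, then the rate $1-(X+T)/N$ is achievable for every $K$.
\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}. Both halves of the
proof depend only on which servers lie outside $\cX\cup\cT$, so thresholds are
not essential. Let $\mathfrak X$ and $\mathfrak T$ be nonempty families of
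subsets of $[1:N]$, with $[1:N]\notin\mathfrak X$. Require security against each
$\cX\in\mathfrak X$ and privacy against each $\cT\in\mathfrak T$, keep the rest
of Section~\ref{sec:model} unchanged, and call the resulting capacity $C_K$.

\begin{theorem}\label{thm:patterns}
If $\cX\cup\cT=[1:N]$ for some $\cX\in\mathfrak X$ and $\cT\in\mathfrak T$, then
$C_K\le 1/K$. Otherwise $1/D^*\le C_K\le 1/D^*+1/K$, where
\begin{equation}\label{eq:lp}
D^*=\min\Big\{\sum_{n=1}^N d_n \;:\; d_1,\dots,d_N\ge0,\quad
\sum_{n\notin\cX\cup\cT}d_n\ge1\ \text{ for all }
\cX\in\mathfrak X,\ \cT\in\mathfrak T\Big\}.
\end{equation}
Thus $C_K$ tends to $0$ in the first case and to $1/D^*$ in the second.
\end{theorem}

The proof is in Section~\ref{sec:patterns}, and Theorem~\ref{thm:main} does not
rely on it. Collusion patterns without security were settled by Yao, Liu and
Kang \cite{YLK}. Bounds and special cases with security patterns appear in
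\cite{NVU,NU}, and linear programs like \eqref{eq:lp} arise for graph based
storage in \cite{JJ,JiaJia}. We are not aware of an earlier statement of
Theorem~\ref{thm:patterns} in this generality.

\subsection{Observations}\label{sec:obs}

\subsubsection{Achievability without Alignment}

In the polynomial schemes \cite{JSJ,MKH1,MKH2}, a server multiplies noisy data
by a noisy query. One must then show that the cross terms fit into $X+T$
dimensions and that the desired symbols can be separated from them. Even the
short interpolation form of this argument needs a separate pair of polynomial
sharings for each message symbol, a matching system of weights, and a degree
bound for the weighted sum of products. The replicated route of \cite{FIKW}
avoids degrees, but it splits both the data and the query. That leaves
$\binom NX\binom NT$ products of shares, and each must be re-encoded across the
servers that know both of its factors.

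We keep the fixed MDS decoder of \cite{FIKW}, but split only the query and build
the decoder into the storage. Every stored matrix $Y$ satisfies $VY=W$ for one
public matrix $V$. Applying $V$ therefore removes the storage noise whatever the
query is, and no cross terms have to be examined. Each server computes one inner
product, and correctness is the single line \eqref{eq:decode}.

\subsubsection{A Converse without Recursion}

The converse of \cite{JSJ} treats the retrievals of different messages as
different experiments. It needs lemmas to carry conditional entropies from one
experiment to the next, and Han's inequality at each step of the recursion. We
place all $K$ retrievals in one experiment, in which the answers of $T$ servers
are the same random variables throughout. Nothing has to be carried over, and
the messages need not be considered one at a time.

\subsubsection{The Cost of Simplicity}

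In our scheme each server stores $\binom{N-1}{T}K$ symbols and receives a query
of the same length, compared with $(N-X-T)K$ symbols in \cite{JSJ}. Also, for
$N>X+T$ the bound of Theorem~\ref{thm:converse} approaches its limit like $1/K$,
while the finite-$K$ bound of \cite[Theorem~1]{JSJ} does so exponentially fast.
Neither point affects Theorem~\ref{thm:main}, which concerns the limit and
charges only for download.

\section{Proof of Theorem \ref{thm:converse}}\label{sec:converse}

\begin{lemma}\label{lem:cut}
Let $\cX,\cT,\cR$ partition $[1:N]$, with empty parts allowed. Suppose that a
correct scheme has $S_{\cX}$ independent of $W$, and that the distribution of
$Q_{\cT}^{[k]}$ is the same for all $k$. Then
\begin{equation}\label{eq:cut}
KL\le\sum_{n\in\cT}D_n+K\sum_{n\in\cR}D_n .
\end{equation}
\end{lemma}

\begin{proof}
Draw the queries to $\cT$ once, from their common distribution. For each $k$,
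extend them to a full query $Q_{[1:N]}^{[k]}$, using the conditional
distribution that the scheme prescribes when $\theta=k$. Do all this
independently of $(W,S_{[1:N]})$, and let $\mathbf Q$ be the collection of the
$K$ full queries. Each of the $K$ retrievals, taken alone, is distributed as an
ordinary retrieval, so together they determine $W$.

The servers in $\cT$ give the same answers $A_{\cT}$ in all $K$ retrievals. The
answers of the servers in $\cX$ are functions of $(S_{\cX},\mathbf Q)$, and this
pair is independent of $W$. Hence
\begin{align*}
KL=H(W\mid S_{\cX},\mathbf Q)
&\le H\big(A_{\cT},A_{\cR}^{[1]},\dots,A_{\cR}^{[K]}\mid S_{\cX},\mathbf Q\big)\\
&\le\sum_{n\in\cT}H\big(A_n^{[1]}\mid Q_n^{[1]}\big)
 +\sum_{n\in\cR}\sum_{k=1}^K H\big(A_n^{[k]}\mid Q_n^{[k]}\big).
\end{align*}
Now apply \eqref{eq:download}, noting that its $K$ terms are equal when
$n\in\cT$.
\end{proof}

Take a partition with $|\cX|=X$ and $|\cT|=t$, and add up \eqref{eq:cut} over
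its $N$ cyclic shifts. Each server falls in $\cT$ for $t$ shifts and in $\cR$
for $N-X-t$ shifts. Thus $NKL\le tD+K(N-X-t)D$, and dividing by $NKD$ proves
Theorem~\ref{thm:converse}. \qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

The right side of \eqref{eq:main} equals $(N-X-t)/N$. This is the limit of the
bound in Theorem~\ref{thm:converse}. By the formula \eqref{eq:tpir}, it is also
the value of the middle expression in \eqref{eq:main}. It remains to achieve the
rate $L/N$ when $L=N-X-T\ge1$.

Choose a prime $q\ge N$ and let $V$ be an $L\times N$ Vandermonde matrix over
$\F_q$ with distinct nodes. We use only that any $L$ columns of $V$ form an
invertible matrix. Below, $\cT$ ranges over the subsets of $[1:N]$ of size $T$.

\paragraph{Storage.} Given $W$, choose independently for each $\cT$ a matrix
$Y_{\cT}\in\F_q^{N\times K}$, uniformly at random subject to
\begin{equation}\label{eq:store}
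VY_{\cT}=W,\qquad\text{the rows of $Y_{\cT}$ indexed by $\cT$ are zero.}
\end{equation}
Such matrices exist, since $V$ has at least $L$ columns outside $\cT$. Server
$n$ stores row $n$ of every $Y_{\cT}$. By \eqref{eq:store}, the full storage
determines $W$.

\paragraph{Queries.} The user chooses vectors $u_{\cT}\in\F_q^K$, uniformly at
random subject to $\sum_{\cT}u_{\cT}=e_\theta$, and sends $u_{\cT}$ to the
servers outside $\cT$.

\paragraph{Answers.} Server $n$ returns the $n$th entry of the column vector
$A=\sum_{\cT}Y_{\cT}u_{\cT}$. It can compute this entry, because whenever it
lacks $u_{\cT}$, row $n$ of $Y_{\cT}$ is zero.

\paragraph{Correctness.} The user computes
\begin{equation}\label{eq:decode}
VA=\sum_{\cT}VY_{\cT}u_{\cT}=W\sum_{\cT}u_{\cT}=W_\theta .
\end{equation}

\paragraph{Privacy.} The coalition $\cT$ never receives $u_{\cT}$. The remaining
shares are independent and uniform for every value of $\theta$.

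\paragraph{Security.} Fix $\cX$ with $|\cX|\le X$. For a given $\cT$, pick a set
$\cR$ of $L$ servers outside $\cX\cup\cT$. The columns of $V$ indexed by $\cR$
form an invertible matrix, so every choice of the rows outside $\cT\cup\cR$
extends to exactly one solution of \eqref{eq:store}. Those rows of $Y_{\cT}$ are
therefore jointly uniform for every value of $W$. Each row seen by $\cX$ is one
of them or is indexed by $\cT$ and hence zero. So the distribution of the rows
seen by $\cX$ does not depend on $W$. Since the matrices $Y_{\cT}$ are
independent given $W$, neither does the distribution of $S_{\cX}$.

\medskip
The user obtains $L$ symbols by downloading $N$, which proves
Theorem~\ref{thm:main}. \qed

\subsection{Example: $X=T=1$ with $N=4$ Servers}

Here $L=2$. Any matrix with pairwise independent columns can serve as $V$, so we
work over $\F_3$ with
\[
V=\begin{bmatrix}1&0&1&1\\0&1&1&2\end{bmatrix}.
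\]
Let $a,b$ be the two rows of $W$, and let $z_1,\dots,z_4$ be independent uniform
row vectors of length $K$. Line $i$ of the table lists the rows of $Y_{\{i\}}$.
\[
\begin{array}{c|cccc}
\hline
\text{Query share}&\text{Server 1}&\text{Server 2}&\text{Server 3}&\text{Server 4}\\
\hline
u_1&0&b-a-z_1&a-z_1&z_1\\
u_2&a-b+z_2&0&b+z_2&z_2\\
u_3&a-z_3&b+z_3&0&z_3\\
u_4&a-z_4&b-z_4&z_4&0\\
\hline
\end{array}
\]
Each nonzero entry in a server's column has its own mask, so the storage is
secure. The user picks random shares with $u_1+u_2+u_3+u_4=e_\theta$ and
withholds $u_n$ from server $n$. Each server multiplies its entries by the
corresponding shares and returns the sum. Then $A_1+A_3+A_4=ae_\theta$ and
$A_2+A_3+2A_4=be_\theta$, so the rate is $1/2$.

\section{Proof of Theorem \ref{thm:patterns}}\label{sec:patterns}

For $\cX\in\mathfrak X$ and $\cT\in\mathfrak T$, apply Lemma~\ref{lem:cut} to
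$\cX$, $\cT\setminus\cX$ and the remaining servers. This gives
\[
\sum_{n\notin\cX\cup\cT}D_n\ge L-D/K .
\]
If one of these sums is empty, then $L/D\le1/K$. Suppose that none is. If
$L>D/K$, then $d_n=D_n/(L-D/K)$ is feasible in \eqref{eq:lp}, so
$D\ge D^*(L-D/K)$. This says that $L/D\le1/D^*+1/K$, a bound that also holds
when $L\le D/K$.

For achievability, the linear program \eqref{eq:lp} has a rational optimum.
Write it as $d_n=m_n/L$ with integers $m_n\ge0$ and $L\ge1$, and let
$M=\sum_n m_n$. Run the scheme of Section~\ref{sec:main} with $\cT$ ranging over
$\mathfrak T$, a prime $q\ge M$, an $L\times M$ Vandermonde matrix $V$, and
matrices $Y_{\cT}\in\F_q^{M\times K}$. Assign $m_n$ of the $M$ row positions to
server $n$, and let $Y_{\cT}$ vanish at the positions assigned to $\cT$. Each
server stores its rows and returns its entries of $A$. Correctness and privacy
hold as before. The existence of $Y_{\cT}$ and the security argument need only
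$L$ positions assigned to servers outside $\cX\cup\cT$, and the constraints in
\eqref{eq:lp} provide them. The rate is $L/M=1/D^*$. \qed

\section{Conclusion}

With unconstrained storage and upload, the asymptotic capacity of XSTPIR is
governed by one condition: the servers outside $\cX\cup\cT$ must send one
message's worth of symbols. Reusing a query shows that this is necessary as
$K\to\infty$, and storing one encoding of the database per query share shows
that it is sufficient. Cross subspace alignment is thus not needed to reach the
capacity, although it reaches it with far less storage in general. The present
arguments do not determine the capacity for finite $K$ when $N>X+T$ and $T\ge1$.

\end{document}
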